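\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath}

\title{Store-Forward and its equilibrium: a proof by commutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mL}{{\mathcal L}}
\newcommand{\mR}{{\mathcal R}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\vQ}{{\mathbf Q}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\hull}{\langle\mS\rangle}

\begin{document}
\maketitle

\begin{abstract}
Walton proved that a Store-Forward network with FIFO queues, fixed routes,
Poisson arrivals and unit-mean exponential service requirements is positive
recurrent when its load is interior to the scheduling polytope, and he found
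its stationary distribution. We give a short, self-contained proof of this
theorem. States are multiplied by concatenating their queues. The proposed
stationary measure $\mu$ is then a product of geometric series in commuting
variables, and the balance equations are the single identity $w\mu=\mu w$,
where $w$ is affine in the same variables. No reversed process or auxiliary
network is needed. The same product gives the normalizing constant, Walton's
formula for mean route delay, and his result that queues with no common
resource pool are independent in equilibrium.
\end{abstract}

\section{Introduction}

In a switch network only certain sets of queues can be served together, as
happens with interfering wireless links or the ports of a router. The
BackPressure policy \cite{TE92} is maximum stable for these networks. When
routes are fixed, so is the Proportional Scheduler, which uses only queue
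sizes and serves each queue first-in first-out (FIFO) \cite{BDW17}. The
equilibrium of either policy is hard to compute. Walton \cite{Wa14} therefore
studied a tractable relative of the Proportional Scheduler, the Store-Forward
allocation. This allocation goes back to Massouli\'e and to Bonald and
Prouti\`ere \cite{BP04}; see \cite{SWZ14} for its history.

The main result of \cite{Wa14}, its Theorem~1, gives the stability and the
stationary distribution of a FIFO routed Store-Forward network. The proof
there constructs a reversed network and applies Kelly's lemma \cite{Ke79},
checking arrivals, departures, internal moves and total rates. It then
normalizes the measure by using the equilibrium of a second network, made of
processor-sharing queues. The other standard approach to such results is to
verify partial balance equations state by state, as in the theory of Kelly
and Whittle networks \cite{Ke75,Wh85,Se99}.

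The aim of this article is to replace these verifications by one observation.
Multiply two states by placing the packets of the second behind those of the
first. FIFO service removes a factor on the left and inserts a factor on the
right. As a result, under the proposed measure $\mu$, the flow out of states
is $w\mu$ and the flow into states is $\mu w$, for a certain measure $w$.
These are equal because $w$ and $\mu$ are power series in the same commuting
variables.

The ingredients have precedents. Describing a transition through the packets
that stay put is usual in partial balance arguments \cite{Se99}. The
generating function \eqref{GF} is the classical one for the normalizing
constants of closed networks \cite{RK75}. Dao-Thi and Mairesse \cite{DM07}
treat the content of a FIFO buffer as an element of a monoid. Stationarity is
derived from algebraic relations in Massey's operator treatment of Jackson
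networks \cite{Ma84} and in the matrix ansatz for exclusion processes
\cite{DEHP93}. Our contribution is the commutation argument, which we have
not found in the literature. The results that it proves are those of
\cite{Wa14}.\\

\noindent\emph{Outline of Results}\\
Theorem~\ref{main} gives positive recurrence and the stationary distribution
when the load is interior to the scheduling polytope. Its proof uses one
textbook fact on Markov chains and no result from queueing theory. Under the
same load condition we then obtain the mean route delay, Theorem~\ref{delay},
and the independence of queues that share no resource pool,
Theorem~\ref{indep}. Routes may visit a queue more than once.

\section{Queueing Network Notation}

There is a finite set $\mJ$ of queues and a finite set
$\mS\subset\bZ_+^\mJ$ of schedules. As in \cite{Wa14}, the convex hull of
$\mS$ is written
\[
\hull=\Big\{s\in\bR_+^\mJ:\ \sum_{j\in\mJ}A_{lj}s_j\le 1,\ l\in\mL\Big\},
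\]
with $A_{lj}\ge0$ and a finite set $\mL$ of \emph{resource pools}. Queue $j$
belongs to pool $l$ if $A_{lj}>0$. Since $\hull$ is bounded, each queue
belongs to some pool.

Each route $r$, in a finite non-empty set $\mR$, is a sequence of queues
$(j^r_1,\dots,j^r_{k_r})$ and has an arrival rate $a_r>0$. A packet at stage
$k$ of route $r$ has \emph{class} $(r,k)$ and waits at queue $j^r_k$. The
loads on queues and pools are
\[
a_j=\sum_{(r,k):\,j^r_k=j}a_r,\qquad a_l=\sum_{j\in\mJ}A_{lj}a_j .
\]
If $(a_j:j\in\mJ)$ lies in the interior $\hull^\circ$, then $a_l<1$ for every
$l$. This is all that we use of the load condition.

A \emph{state} is a tuple $x=(x_j:j\in\mJ)$, where the word $x_j$ lists the
classes at queue $j$ from front to back. We write $\vQ(x)$ for the vector of
queue sizes and $N_r(x)$ for the number of route $r$ packets. When no route
repeats a queue, $x$ carries the same information as the pair
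$(\vQ,\boldsymbol\Gamma)$ of \cite{Wa14}, and
$N_r=\sum_{j\in r}\Gamma_{jr}(Q_j)$.

\section{The Store-Forward Networks}

\subsection{Store-Forward Networks and $\Phi(\vQ)$}

Packets enter each route $r$ as an independent Poisson process of rate $a_r$,
and their service requirements are independent exponentials of mean one. When
the queue sizes are $\vQ$, the front packet of a non-empty queue $j$ is
served at rate
\[
\sigma^{SF}_j(\vQ)=\frac{\Phi(\vQ-\ve_j)}{\Phi(\vQ)},
\]
where $\ve_j$ is the $j$th unit vector. On completing service it goes to the
back of the next queue on its route, or leaves if there is none. This Markov
chain is the \emph{FIFO routed Store-Forward Network}.

The function $\Phi$ is defined by
\[
\Phi(\vQ)=\sum_{(m_{lj})}\ \prod_{l\in\mL}
\bigg[\Big(\sum_{j\in\mJ}m_{lj}\Big)!\,
\prod_{j\in\mJ}\frac{A_{lj}^{m_{lj}}}{m_{lj}!}\bigg],
\]
where the sum is over arrays of non-negative integers with
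$\sum_l m_{lj}=Q_j$ for all $j$, and $0^0=1$. It is positive because each
queue belongs to a pool. By the multinomial theorem, the definition says that
\begin{equation}\label{GF}
\sum_{\vQ}\Phi(\vQ)\prod_{j\in\mJ}z_j^{Q_j}
=\prod_{l\in\mL}\sum_{n\ge0}\Big(\sum_{j\in\mJ}A_{lj}z_j\Big)^n
\end{equation}
as formal power series in commuting variables $z_j$.

\subsection{Products of States}

The product of two states is given by concatenation at each queue,
$(xy)_j=x_jy_j$. The empty state $\one$ is the identity. We write a measure
on states as $\nu=\sum_x\nu(x)\,x$, and multiply measures by expanding:
\[
\nu\nu'=\sum_{x,y}\nu(x)\nu'(y)\,xy .
\]
A state has finitely many factorizations, so each coefficient is a finite
sum. This product is associative and distributive, and total masses multiply.
For probability measures, $\nu\nu'$ is the law of the product of two
independent states.

For $1\le k\le k_r$, let $p_{r,k}$ be the state that holds a single packet,
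of class $(r,k)$. Put $p_{r,0}=p_{r,k_r+1}=\one$. The transitions of the
network are then exactly
\begin{equation}\label{move}
p_{r,k}\,y\ \longrightarrow\ y\,p_{r,k+1},
\end{equation}
one for each route $r$, each $0\le k\le k_r$ and each state $y$. Here $y$
holds the packets that do not move. The rate is $a_r$ if $k=0$, and otherwise
it is $\Phi(\vQ)/\Phi(\vQ+\ve_j)$, with $\vQ=\vQ(y)$ and $j=j^r_k$.

Finally, we define one measure for each queue,
\[
u_j=\sum_{(r,k):\,j^r_k=j}a_r\,p_{r,k},
\]
which has mass $a_j$. \emph{The measures $u_j$ commute}, because the order in
which packets are put into different queues has no effect on the state.

\section{Calculations for Store-Forward Networks}

We prove the main theorem in Section~\ref{sec:stat}. Delay and independence
follow in Sections~\ref{sec:delay} and~\ref{sec:prod}.

\subsection{Stationary Distribution and Stability}\label{sec:stat}

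We use the following standard fact \cite[Section~3.5]{No97}. Suppose that a
continuous time Markov chain on a countable set is irreducible and
non-explosive, and that a probability distribution satisfies its balance
equations. Then the chain is positive recurrent, and this distribution is its
unique stationary distribution.

\begin{theorem}\label{main}
If $(a_j:j\in\mJ)\in\hull^\circ$, then the FIFO routed Store-Forward Network
is positive recurrent. Its unique stationary distribution is
$\pi=\mu\prod_{l\in\mL}(1-a_l)$, where
\[
\mu(x)=\Phi(\vQ(x))\prod_{r\in\mR}a_r^{N_r(x)} .
\]
\end{theorem}
\smallskip

\begin{proof}
Expanding $\prod_j u_j^{Q_j}$ lists each state $x$ with queue sizes $\vQ$
once, with weight $\prod_r a_r^{N_r(x)}$. So putting $z_j=u_j$ in \eqref{GF}
gives
\begin{equation}\label{series}
\mu=\prod_{l\in\mL}\sum_{n\ge0}\Big(\sum_{j\in\mJ}A_{lj}u_j\Big)^n .
\end{equation}
Taking masses, $\mu$ has mass $\prod_l(1-a_l)^{-1}$. Thus $\pi$ is a
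probability distribution.

The flow along \eqref{move}, that is, $\mu(p_{r,k}y)$ times the rate, equals
$a_r\mu(y)$. Indeed, a packet added to queue $j$ multiplies $\mu(y)$ by
$a_r\Phi(\vQ+\ve_j)/\Phi(\vQ)$, and the service rate cancels the ratio; for
$k=0$ there is nothing to cancel. Record each flow first at the state that it
leaves and then at the state that it enters. With
$w=\sum_r a_r\one+\sum_j u_j$, we get
\begin{align*}
\text{flow out}&=\sum_{r,y}\sum_{k=0}^{k_r}a_r\mu(y)\;p_{r,k}\,y=w\mu,\\
\text{flow in}&=\sum_{r,y}\sum_{k=0}^{k_r}a_r\mu(y)\;y\,p_{r,k+1}=\mu w.
\end{align*}
Both $w$ and $\mu$ are power series in the commuting $u_j$, so $w\mu=\mu w$.
These are the balance equations.

The chain is non-explosive, since finitely many packets arrive in bounded
time and each makes finitely many moves. It is also irreducible. Services
alone lead from any state to $\one$. Conversely, a non-empty state can be
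written $y\,p_{r,k+1}$ with $0\le k<k_r$. It is entered from $p_{r,k}\,y$,
where the stages of the packets have a smaller sum, so by induction it is
reached from $\one$. The standard fact now applies.
\end{proof}

In \cite{Wa14} the constant $\prod_l(1-a_l)$ is absorbed into $\Phi$, which
does not change the service rates.

\begin{remark}
Evaluated at a state, $u_j\mu=\mu u_j$ is the classical partial balance
equation for queue $j$. A direct verification of partial balance finds the
predecessors of each state, separates external arrivals, internal moves and
departures, and matches the resulting terms. The normalizing constant is then
a separate calculation. That argument is not long, but here even the matching
is unnecessary. All transitions have the one form \eqref{move}, and both
balance and normalization are read from \eqref{series}.
\end{remark}

Formula \eqref{series} also tells us how to sample the whole stationary
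state, including the order of the packets.

\begin{proposition}\label{sample}
If $(a_j:j\in\mJ)\in\hull^\circ$, then $\pi$ is the law of a product of
independent states $Y_l$, $l\in\mL$. The state $Y_l$ is a product of $m_l$
single packets, where $m_l=n$ with probability $(1-a_l)a_l^n$, $n\ge0$. Given
$m_l$, these packets are independent, and each has class $(r,k)$ with
probability $A_{lj}a_r/a_l$, where $j=j^r_k$.
\end{proposition}

The proof is in the Appendix. Counting the packets of $Y_l$ at each queue
recovers the geometric and multinomial description of the queue sizes given
in \cite{Wa14}.

\subsection{Delay}\label{sec:delay}

Let $D_r$ be the time that a route $r$ packet spends in the stationary
network. Little's law \cite{Li61} states that $\bE[N_r]=a_r\bE[D_r]$.

\begin{theorem}\label{delay}
If $(a_j:j\in\mJ)\in\hull^\circ$, then
\[
\bE[D_r]=\sum_{k=1}^{k_r}\sum_{l\in\mL}\frac{A_{l j^r_k}}{1-a_l}.
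\]
\end{theorem}
\smallskip

\begin{proof}
In Proposition~\ref{sample} we have $\bE[m_l]=a_l/(1-a_l)$. So $Y_l$ holds on
average $a_rA_{lj^r_k}/(1-a_l)$ packets of class $(r,k)$. Sum over $k$ and
$l$, and divide by $a_r$.
\end{proof}

\subsection{Product Form Resource Pooling}\label{sec:prod}

Each factor in \eqref{series} involves only the queues of one pool. This
accounts for the independence found in \cite{Wa14}.

\begin{theorem}\label{indep}
Suppose that $(a_j:j\in\mJ)\in\hull^\circ$. Let $\mJ_1,\dots,\mJ_n$ be sets
of queues such that no resource pool meets two of them. Then, under $\pi$,
the contents $(x_j:j\in\mJ_i)$, $i=1,\dots,n$, are independent.
\end{theorem}

The proof is in the Appendix. As an example, let the schedules be the
independent sets of a perfect graph on $\mJ$. Then $\hull$ consists of the
non-negative vectors whose sum over each maximal clique is at most one
\cite{Ch75}. The pools are these cliques, and so we obtain the following.

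\begin{corollary}
For a perfect interference graph and a load in $\hull^\circ$, any two
distinct non-adjacent queues are independent under $\pi$.
\end{corollary}

\appendix
\section{Additional Proofs}

\noindent\emph{Proof of Proposition~\ref{sample}:}
A pool with $a_l=0$ contributes the factor $\one$ to \eqref{series}, and we
take $Y_l=\one$. For the other pools, $\nu_l=a_l^{-1}\sum_jA_{lj}u_j$ is the
law of the single packet described in the statement. By \eqref{series},
\[
\pi=\prod_{l:\,a_l>0}\ \sum_{n\ge0}(1-a_l)a_l^n\,\nu_l^n .
\]
The $l$th factor is the law of $Y_l$, and a product of laws is the law of the
product of independent states. \hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Theorem~\ref{indep}:}
In Proposition~\ref{sample}, the state $Y_l$ has packets only at queues of
pool $l$. So the contents of $\mJ_i$ are a function of those $Y_l$ whose pool
meets $\mJ_i$. For different $i$, these are disjoint families of independent
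random variables. \hfill$\blacksquare$

\end{document}
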